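# Limits on Estimating Power for Generalized Posteriors from Unpaired Simulations at a Few Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent design methods estimate the power curve of a Bayesian experiment from posterior probabilities simulated at two sample sizes. We determine how accurate such methods can be for generalized posteriors under the predictive approach, in which each simulation repetition draws a new data-generation process. We consider non-adaptive experiments with a one-sided hypothesis, and procedures that record only the posterior probability and the true effect. Our results are stated for the usual normal proxy, which is exact in a least-squares regression with a flat prior. For a calibrated posterior, the sampling distribution at one sample size determines the whole curve. If calibration may vary across data-generation processes, no finite number of sample sizes does. We identify the exact minimax error at sample size $n$, given the sampling distributions at $n_1,\dots,n_k$, and attain it with a linear rule. Up to a factor of order $k$, this error is $\prod_j|n-n_j|/(n+n_j)$. It follows that Zolotarev points give the optimal exponential rate in $k$, even among procedures that choose their sample sizes sequentially and at random. When the ratio of sampling variance to posterior variance stays within $\eta$ of one, the error has exact order $\eta^k$ as $\eta\to0$, and we find its constant.

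## 1 Introduction

Bayesian experiments are often planned so that their decision rules meet frequentist requirements on power and type I error. These quantities are usually found by simulation (Wang and Gelfand, 2002). Under the predictive approach, each simulated experiment uses its own randomly drawn data-generation process, so that power reflects the planner's uncertainty (Gubbiotti and De Santis, 2011). Generalized posteriors, which replace the likelihood by a loss function, are attractive when this uncertainty extends to the model itself (Bissiri et al., 2016; Miller, 2021).

Simulating every candidate sample size is expensive, and several shortcuts exist. Golchi (2022) models the sampling distribution of posterior summaries across scenarios, and Gentile et al. (2026) simulate from normal approximations to the likelihood. Hagar and Stevens (2025) simulate at two sample sizes and join matching quantiles of the logits of posterior probabilities by straight lines. Hagar and McGree (2026) extend this method to generalized posteriors. Under the predictive approach, they first group the repetitions by their true effects. They justify the method through limiting slopes in a normal proxy and through numerical studies. To our knowledge, no lower bound is known for the error of methods that use this information.

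We give such a bound and show that it is sharp. The obstruction comes from a feature of generalized posteriors. With a fixed learning rate, the posterior variance need not equal the sampling variance, and their ratio can change from one data-generation process to another. Variation in this ratio can imitate variation in the strength of the signal at several sample sizes at once.

We work in the normal proxy for a non-adaptive experiment with a one-sided hypothesis. A procedure sees posterior probabilities and true effects from independently drawn data-generation processes. In this setting we prove four results.

1. Given the exact sampling distributions at $k$ sample sizes, the minimax error for power at another sample size equals an explicit one-dimensional approximation constant. A weighted sum of $k$ rejection rates attains it (Theorem 1).
2. This constant lies between $\mathcal B/(210k)$ and $3\mathcal B/2$, where $\mathcal B=\prod_j|n-n_j|/(n+n_j)$ (Theorem 2).
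3. Accuracy $\varepsilon$ over an interval of sample sizes requires $(1+o(1))\log(1/\varepsilon)/\log\kappa$ simulated sizes, and this many suffice. The constant $\kappa$ is explicit, and sequential or random choices do not improve it (Theorem 3).
4. If the variance ratio lies in $[1-\eta,1+\eta]$, the minimax error given the exact distributions is $(C+o(1))\eta^k$ as $\eta\to0$, with $C$ explicit (Theorem 4).

The closest mathematical work concerns a single normal location-scale mixture, whose mixing law has long been known to be unidentifiable (Teicher, 1960). Ritov (2024) and Nguyen and Nguyen (2026) give recent treatments, and the latter study cancellation through Gaussian convolution. Our problem requires one mixing law to be hidden at $k$ noise levels simultaneously, and asks for the exact size of the resulting ambiguity.

Several of our tools are classical. Products of differential operators are used in tomography to build objects that are invisible in finitely many projections (see Smith et al., 1977). Our duality argument comes from optimal recovery (Micchelli and Rivlin, 1977), and our averaging over scales follows the Hunt–Stein argument (Lehmann and Romano, 2005). The product $\mathcal B$ is familiar from Müntz approximation (Newman, 1974). We handle randomized procedures by Bakhvalov's average-case method (see Novak, 1988).

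Section 2 defines the proxy and the class of procedures. Section 3 constructs indistinguishable families and finds the minimax error. Section 4 treats the choice of sample sizes, and Section 5 describes two conditions that reduce the error. Section 6 discusses the scope of the results. The lemmas and theorems are proved in Appendices A to D.

## 2 Generalized Posteriors and Their Sampling Distributions

### 2.1 A Proxy for the Sampling Distribution

Let $X_1,\dots,X_n$ be i.i.d. from a data-generation process $F$. A loss $\rho$, a learning rate $\omega>0$ and a prior $\pi$ define the generalized posterior
$$\pi(\theta\mid\boldsymbol x_n)\propto\exp\Big\{-\omega\sum_{i=1}^n\rho(X_i,\theta)\Big\}\pi(\theta).$$
The experiment succeeds if $\Pr(\theta>0\mid\boldsymbol x_n)\ge\gamma$, where $\gamma\in(1/2,1)$ is fixed throughout. Let $\Phi$ be the standard normal distribution function, and put
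$$Z_n=\Phi^{-1}\{\Pr(\theta>0\mid\boldsymbol x_n)\},\qquad z=\Phi^{-1}(\gamma)>0.$$
Success is then the event $Z_n\ge z$.

Let $\theta^*>0$ minimize the expected loss under $F$. Let $A$ be the curvature of the expected loss at $\theta^*$, and let $B$ be the variance of the gradient of the loss there. The proxy of Hagar and McGree (2026, Sections 4.1 and 6.2) takes the posterior to be $\mathcal N(\hat\theta,(n\omega A)^{-1})$, with $\hat\theta\sim\mathcal N(\theta^*,B/(nA^2))$. Equivalently,
$$Z_n=\sqrt n\,d+\sqrt v\,G,\qquad d=\theta^*\sqrt{\omega A},\quad v=\omega B/A,\quad G\sim\mathcal N(0,1).\tag{2.1}$$
Here $v$ is the ratio of sampling variance to posterior variance. The posterior is *calibrated* when $v=1$, as it is for a correctly specified likelihood with $\omega=1$.

Under the predictive approach, $F$ is random. It induces a law $\nu$ for $(d,v)$ on $\mathbb H=(0,\infty)^2$, which we call a *family*. We write $Q_{\nu,n}$ for the resulting law of $Z_n$. The power is
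$$P_\nu(n)=\int q_n\,d\nu,\qquad q_n(d,v)=\Phi\Big(\frac{\sqrt n\,d-z}{\sqrt v}\Big).\tag{2.2}$$
Sample sizes in the proxy may be any real numbers that are at least 1.

Every family arises exactly in a simple experiment. Given $(d,v)$, let the exposure $D_i$ be $d$ or $-d$ with equal probability. Let $Y_i=D_i+\epsilon_i$, with independent errors $\epsilon_i\sim\mathcal N(0,v)$. Use the loss $(Y_i-\theta D_i)^2/2$, the learning rate $\omega=1$ and a flat prior. The posterior is $\mathcal N(\hat\theta,1/(nd^2))$ with $\hat\theta\sim\mathcal N(1,v/(nd^2))$, so (2.1) holds exactly for every integer $n$. Moreover, $\theta^*=1$ in every repetition. Our lower bounds at integer sample sizes therefore hold in this experiment, and grouping by $\theta^*$ cannot avoid them.

### 2.2 Procedures Based on $k$ Sample Sizes

A procedure selects sample sizes $n_1,\dots,n_k$ and receives $R$ independent draws from each $Q_{\nu,n_j}$. The simulations are *unpaired*, meaning that every draw uses a new data-generation process. The procedure may also see the true effect in each draw. We suppress this information, because our upper bounds do not use it and it is constant in the experiment above.

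The procedure reports an estimate $\hat P(n)$. Its *worst-case error* at $n$ is the supremum over all families $\nu$ of
$$\big[\mathbb E\{\hat P(n)-P_\nu(n)\}^2\big]^{1/2}.$$
The sizes $n_1,\dots,n_k$ are fixed and distinct, except in Theorem 3, where they may be chosen sequentially.

For a non-adaptive experiment with a given threshold, Algorithm 1 of Hagar and McGree (2026) is such a procedure with $k=2$. The only exception is its optional use of analytic slopes to select the second sample size.

## 3 Families That Simulation Cannot Distinguish

### 3.1 Constructing the Families

For a bounded measurable function $g$, put $(T_mg)(d,v)=\mathbb E\,g(d+\sqrt{v/m}\,G)$. Let $\mathcal V$ be the space of all sums $\sum_{j=1}^kT_{n_j}g_j$. We call two families *indistinguishable* if they have the same sampling distribution at each of $n_1,\dots,n_k$. This holds precisely when they give the same integral to every function in $\mathcal V$.

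Each $T_mg$ is smooth and satisfies the heat equation $L_mT_mg=0$, where $L_m=\partial_v-(2m)^{-1}\partial_d^2$. These operators commute, so
$$\mathcal Lf=0\quad\text{for all }f\in\mathcal V,\qquad\text{where }\mathcal L=L_{n_1}\cdots L_{n_k}.\tag{3.1}$$
On the other hand, $L_nq_n=0$, which gives
$$\mathcal Lq_n=\prod_{j=1}^k\Big(\frac1{2n}-\frac1{2n_j}\Big)\,\partial_d^{2k}q_n.\tag{3.2}$$

These identities already give examples. Let $\psi$ be smooth with compact support in $\mathbb H$, and let $\mathcal L^*$ be the formal adjoint of $\mathcal L$. Integration by parts shows that $\mathcal L^*\psi$ is orthogonal to $\mathcal V$, which contains the constants. Its positive and negative parts, once normalized, are therefore indistinguishable families. If $n\notin\{n_1,\dots,n_k\}$, then (3.2) shows that their powers at $n$ differ whenever $\int\psi\,\partial_d^{2k}q_n\ne0$. Such a $\psi$ exists inside every nonempty open subset of $\mathbb H$. (For $k=1$, a symmetric $\psi$ shows that bounded locations do not restore identifiability, contrary to Theorem 1(2) in the preprint of Ritov, 2024.)

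To find the largest possible difference in power, define for each compact $\mathcal K\subset\mathbb H$
$$\delta(\mathcal K)=\inf_{f\in\mathcal V}\ \sup_{\mathcal K}|q_n-f|.$$

**Lemma 1.** *For every nonempty compact $\mathcal K\subset\mathbb H$, there are indistinguishable families $\nu_+$ and $\nu_-$ supported on $\mathcal K$ with $P_{\nu_+}(n)-P_{\nu_-}(n)=2\delta(\mathcal K)$.*

The space $\mathcal V$ is infinite dimensional, but only $k$ of its functions matter in the worst case. Put $\Psi=\Phi-1/2$ and
$$e(n)=\min_{\boldsymbol\lambda\in\mathbb R^k}\ \sup_{u\ge0}\Big|\Psi(u\sqrt n)-\sum_{j=1}^k\lambda_j\Psi(u\sqrt{n_j})\Big|.\tag{3.3}$$

**Lemma 2.** *The minimum in (3.3) is attained, and $\sup_{\mathcal K}\delta(\mathcal K)\ge e(n)$, where the supremum is over compact subsets of $\mathbb H$.*

Both lemmas are proved in Appendix A. The proof of Lemma 2 averages (3.1) over dilations about the point $(z/\sqrt n,0)$. This turns it into an ordinary differential equation whose odd solutions are spanned by the functions $\Psi(u\sqrt{n_j})$.

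### 3.2 The Minimax Error

Let $\boldsymbol\lambda$ attain (3.3). Let $\hat p_j$ be the proportion of the draws at size $n_j$ that are at least $z\sqrt{n_j/n}$, and define
$$\hat P(n)=\frac12+\sum_{j=1}^k\lambda_j\Big(\hat p_j-\frac12\Big).\tag{3.4}$$

**Theorem 1.** *In the setting of Section 2, fix $n$ and distinct sample sizes $n_1,\dots,n_k$.*

*(a) For every $\varepsilon>0$, there are compactly supported, indistinguishable families with $P_{\nu_+}(n)-P_{\nu_-}(n)\ge2e(n)-\varepsilon$. Every procedure therefore has worst-case error at least $e(n)$, even if it is given the $k$ sampling distributions exactly.*

*(b) The rule (3.4) has worst-case error at most $e(n)+\|\boldsymbol\lambda\|_2/(2\sqrt R)$.*

The proof is in Appendix A. Thus $e(n)$ is the exact minimax error as $R\to\infty$, and it does not depend on $\gamma$. The optimal rule reads a single tail probability from each sampling distribution. Using the rest of those distributions cannot improve the worst case. Our next theorem describes how $e(n)$ depends on the sample sizes.

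**Theorem 2.** *For all $k\ge1$, all $n>0$ and all distinct $n_1,\dots,n_k>0$,*
$$\frac{\mathcal B(n)}{210\,k}\le e(n)\le\frac32\,\mathcal B(n),\qquad\text{where }\ \mathcal B(n)=\prod_{j=1}^k\frac{|n-n_j|}{n+n_j}.$$

The proof is in Appendix B, and we have not optimized the constants. With two sample sizes $n_a$ and $n_b$, the minimax error is within absolute constants of
$$\frac{|n-n_a|\,|n-n_b|}{(n+n_a)(n+n_b)}.$$
This quantity is positive at every sample size that was not simulated. It depends only on ratios of sample sizes, so it does not shrink when the whole design is scaled up.

## 4 A Design Procedure with the Optimal Rate

### 4.1 Choice of the Sample Sizes

Planners need power over a set $\mathcal S$ of candidate sample sizes. They may also choose each simulated size after inspecting earlier results. We call a procedure *sequential* if each $n_j\ge1$ may depend on all previous draws and on auxiliary randomness. These sizes need not lie in $\mathcal S$.

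Let $\mathcal E_k(\mathcal S)$ be the infimum, over all finite $R$ and all sequential procedures with $k$ sample sizes, of the largest worst-case error over $n\in\mathcal S$. Put
$$\mathcal B_k(\mathcal S)=\inf_{\text{distinct }n_1,\dots,n_k\in\mathcal S}\ \max_{n\in\mathcal S}\ \prod_{j=1}^k\frac{|n-n_j|}{n+n_j}.$$

For an interval $\mathcal S=[n_L,n_U]$, this is a classical problem of Zolotarev. Let $\ell=n_L/n_U<1$ and $\ell'=\sqrt{1-\ell^2}$. Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and let $\mathrm{dn}$ be the Jacobi elliptic function. The infimum is attained at
$$n_j=n_U\,\mathrm{dn}\Big(\frac{2j-1}{2k}\mathsf K(\ell'),\ \ell'\Big),\qquad j=1,\dots,k,\tag{4.1}$$
and its square is the $k$th Zolotarev number of $[-n_U,-n_L]$ and $[n_L,n_U]$ (see Wachspress, 2013). Equation (3.1) and Corollary 3.2 of Beckermann and Townsend (2017) bound that number and give
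$$\kappa^{-k}\le\mathcal B_k([n_L,n_U])\le2\kappa^{-k},\qquad\kappa=\exp\{\pi\mathsf K(\ell)/\mathsf K(\ell')\}.\tag{4.2}$$
They also record that $1/\log\kappa\le(2/\pi^2)\log(4n_U/n_L)$.

**Theorem 3.** *In the setting of Section 2, let $\mathcal S\subset[1,\infty)$ be compact with more than $k$ points. Then*
$$\frac{\mathcal B_k(\mathcal S)}{210(k+1)^4}\le\mathcal E_k(\mathcal S)\le\frac32\,\mathcal B_k(\mathcal S).$$
*In particular, for a fixed interval $\mathcal S=[n_L,n_U]$, the smallest $k$ with $\mathcal E_k(\mathcal S)\le\varepsilon$ is*
$$\frac{\log(1/\varepsilon)}{\log\kappa}+O\big(\log\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

The proof is in Appendix C. The first statement applies directly to finite sets of integers, and hence to the regression experiment of Section 2.1. Its lower bound needs a new construction, because the families in Theorem 1 depend on sample sizes that are now random.

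### 4.2 Implementation and Comparison with Linear Logits

Theorems 1 to 3 lead to the following procedure.

**Algorithm 1. Estimating power over $[n_L,n_U]$**

1. Choose $n_1,\dots,n_k$ from (4.1).
2. Simulate $R$ posterior probabilities at each $n_j$ and apply $\Phi^{-1}$ to them.
3. For each candidate $n$, find the weights in (3.3) and report (3.4).

In the proxy, the bias of Algorithm 1 is at most $3\kappa^{-k}$ for every family and every $n\in[n_L,n_U]$. If the sizes are rounded to distinct integers, Theorems 1 and 2 apply to the rounded values. Suppose that the true laws of $Z_n,Z_{n_1},\dots,Z_{n_k}$ are only within Kolmogorov distance $\Delta$ of their proxies. The bias then increases by at most $(1+\|\boldsymbol\lambda\|_1)\Delta$.

As a numerical illustration, take the sizes 80 and 180 used in Section 6.2 of Hagar and McGree (2026). At $n=120$, we have $\mathcal B(n)=0.04$. Evaluating (3.3) numerically gives $e(120)\approx0.0036$, with weights near $(0.512,0.495)$. The unavoidable error for this interpolation is therefore small. Linear interpolation of logits has no comparable guarantee.

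**Proposition 1.** *Fix $n_a<n<n_b$. In the proxy, estimate $P_\nu(n)$ by interpolating the exact quantiles of the logit of the posterior probability linearly between $n_a$ and $n_b$. The worst-case error of this rule is 1.*

*Proof.* Let $h=\operatorname{logit}\Phi$. For $x>0$,
$$\frac{x}{h'(x)}=\Phi(x)\int_0^\infty e^{-t-t^2/(2x^2)}\,dt,$$
which is strictly increasing. Hence $m\mapsto h(d\sqrt m)$ is strictly concave for each $d>0$. At $d=z/\sqrt n$, its chord between $n_a$ and $n_b$ lies strictly below $h(z)$ at $m=n$. The same holds for some slightly larger $d$. Take $\nu$ to be the point mass at $(d,v)$ with this $d$, and let $v\to0$. The power tends to 1 and the estimate tends to 0. ∎

This worst case involves a very conservative posterior, so it is consistent with the good performance that Hagar and McGree (2026) report in their examples.

## 5 Conditions That Reduce the Error

### 5.1 Nearly Calibrated Posteriors

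The families that we use to approach the bound in Theorem 1 allow $v$ to be small and to range over many orders of magnitude. We now consider mild miscalibration.

For $0\le\eta<1$, let $e_\eta(n)$ be half the supremum of $P_{\nu_+}(n)-P_{\nu_-}(n)$ over indistinguishable families supported on $\{|v-1|\le\eta\}$. This is the minimax error over such families when the $k$ sampling distributions are known exactly, since one can report the midpoint of the powers compatible with them. It is therefore also a lower bound for every finite $R$.

**Theorem 4.** *In the setting of Section 2, fix $n$ and distinct sample sizes $n_1,\dots,n_k$. Then $e_0(n)=0$, and*
$$\lim_{\eta\downarrow0}\frac{e_\eta(n)}{\eta^k}=\frac{2M_k}{4^k\,k!}\prod_{j=1}^k\Big|1-\frac n{n_j}\Big|,\qquad\text{where }M_k=\max_x|\Phi^{(2k)}(x)|.$$

The proof is in Appendix D. Since $e_\eta(n)$ is nondecreasing in $\eta$, it is positive for every $\eta>0$ unless $n$ was simulated. Each additional sample size gains exactly one power of $\eta$. For $k=2$, the leading term is approximately $0.034\,\eta^2\,|1-n/n_a|\,|1-n/n_b|$.

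Calibrating the learning rate within each repetition makes $v=1$ in the proxy. Hagar and McGree (2026) do this in their example with a median, in order to control the type I error rate. Theorem 4 shows that it also makes the proxy power curve identifiable.

### 5.2 Paired Simulations

A change to the simulation can also remove the obstruction. Replicate observations are known to identify the mixing law of a normal location-scale mixture (see Ritov, 2024). Here this principle gives an exact formula.

**Proposition 2.** *In the proxy, generate $Z_{n_a}$ and $Z_{n_b}$ from the same draw of $(d,v)$, using independent data. For $n\le n_a+n_b$, there is a real $t$ with $t^2/n_a+(1-t)^2/n_b=1/n$. For this $t$,*
$$\sqrt n\,\Big\{t\,\frac{Z_{n_a}}{\sqrt{n_a}}+(1-t)\frac{Z_{n_b}}{\sqrt{n_b}}\Big\}\sim Q_{\nu,n}.$$

*Proof.* The quadratic in $t$ has minimum $1/(n_a+n_b)$, so a solution exists. Given $(d,v)$, the displayed variable is normal with mean $\sqrt n\,d$ and variance $v$. ∎

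## 6 Discussion

We have found the best worst-case accuracy with which unpaired simulations of posterior probabilities recover a power curve in the normal proxy. Two sample sizes cannot be exact for generalized posteriors under the predictive approach. A linear rule attains the unavoidable error, and that error decreases geometrically as well-placed sample sizes are added.

The lower bounds depend on what the simulation records. They do not apply to a procedure that also uses nuisance parameters or posterior variances, or that pairs its repetitions as in Proposition 2. Any improvement on Theorem 1 must therefore use additional information or restrict the family. In the setting studied here, pairing is a particularly simple remedy, as it requires no additional posterior computations.

We have not proved lower bounds for group sequential experiments. An interim analysis gives a second observation on the same data-generation process, so it acts as a form of pairing. We have also left open the best division of a finite simulation budget between $k$ and $R$.

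## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

Throughout, $w=z/\sqrt n>0$.

**Proof of Lemma 1.** If $\delta(\mathcal K)=0$, take $\nu_+=\nu_-$. Otherwise, apply the Hahn–Banach and Riesz representation theorems in $C(\mathcal K)$. They give a signed measure $\mu$ of total variation 1 that annihilates $\mathcal V$ and satisfies $\int q_n\,d\mu=\delta(\mathcal K)$. Since $1\in\mathcal V$, the positive and negative parts $\mu^\pm$ each have mass $1/2$. Take $\nu_\pm=2\mu^\pm$. ∎

**Proof of Lemma 2.**

*Step 1: reduction to bounded $u$.* The functions $\Psi(u\sqrt{n_j})$ are linearly independent on every interval, because their derivatives are Gaussian functions with distinct variances. For $U\ge1$, let $e_U$ be the minimum in (3.3) with $u$ restricted to $[0,U]$. Then $e_U$ is nondecreasing in $U$ and at most $1/2$.

By linear independence on $[0,1]$, the minimizers are bounded uniformly in $U$. Any limit point of them as $U\to\infty$ has error at most $\lim_Ue_U$ at every $u\ge0$. Hence (3.3) is attained and $e_U\uparrow e(n)$.

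Put $\delta^*=\sup_{\mathcal K}\delta(\mathcal K)$, which is at most $1/2$. It suffices to prove that $\delta^*\ge e_U$ for each fixed $U$.

*Step 2: change of variables.* Write $d=w+ue^t$ and $v=e^{2t}$. In these coordinates,
$$q_n=\tfrac12+\Psi(u\sqrt n),\qquad L_m=\tfrac12e^{-2t}\big(\partial_t-u\partial_u-m^{-1}\partial_u^2\big).$$
Moving the exponential factors to the left gives
$$\mathcal L=2^{-k}e^{-2kt}\sum_{i=0}^k\mathcal A_i\,\partial_t^i,$$
where each $\mathcal A_i$ is a differential operator in $u$ alone, with polynomial coefficients. The operator $\mathcal A_0$ is a product of $k$ factors of the form $\text{constant}-u\partial_u-n_j^{-1}\partial_u^2$. It therefore has order $2k$, has a nonzero constant leading coefficient, and commutes with the reflection $u\mapsto-u$.

The function $\Psi(u\sqrt{n_j})$ equals $T_{n_j}g$ for $g=\mathbb 1_{[w,\infty)}-1/2$, and it does not depend on $t$. By (3.1), it solves $\mathcal A_0f=0$. An odd solution of this equation on $(-U,U)$ is determined by its $k$ derivatives of orders $1,3,\dots,2k-1$ at zero. The odd solutions are thus exactly the linear combinations of the functions $\Psi(u\sqrt{n_j})$.

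*Step 3: averaging over scales.* For large $L$, the set $\mathcal K_L=\{|u|\le U,\ -2L\le t\le-L\}$ is a compact subset of $\mathbb H$. Choose $f_L\in\mathcal V$ with $|f_L-q_n|\le\delta^*+1/L$ on $\mathcal K_L$. Let $\chi$ be a smooth probability density with compact support in $(-2,-1)$, and put
$$\chi_L(t)=L^{-1}\chi(t/L),\qquad\bar f_L(u)=\int f_L(u,t)\chi_L(t)\,dt.$$
Integrating the identity $\sum_i\mathcal A_i\partial_t^if_L=0$ against $\chi_L$ gives
$$\mathcal A_0\bar f_L=-\sum_{i=1}^k(-1)^i\mathcal A_i\int f_L(u,t)\chi_L^{(i)}(t)\,dt.$$
The functions $f_L$ are bounded on $\mathcal K_L$ uniformly in $L$. The $i$th integral is therefore $O(L^{-i})$ uniformly in $|u|\le U$. Hence $\mathcal A_0\bar f_L\to0$ in the sense of distributions.

Let $\bar f$ be a weak-star limit point of $\bar f_L$ in $L^\infty(-U,U)$. Then $\mathcal A_0\bar f=0$, and
$$|\bar f(u)-\tfrac12-\Psi(u\sqrt n)|\le\delta^*\quad\text{almost everywhere.}$$
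Distributional solutions of a linear ordinary differential equation with smooth coefficients and a nonvanishing leading coefficient are classical (Hörmander, 1990, Section 3.1). By Step 2, the odd part of $\bar f$ equals $\sum_j\lambda_j\Psi(u\sqrt{n_j})$ for some $\boldsymbol\lambda$. Taking odd parts in the last display gives $e_U\le\delta^*$. ∎

**Proof of Theorem 1.** Lemmas 1 and 2 give the families in part (a). The output of any procedure has the same law under both. Its root mean squared error under one of them is therefore at least half the difference in power.

For part (b), put $u=(d-w)/\sqrt v$. Given $(d,v)$,
$$\Pr\big(Z_{n_j}\ge z\sqrt{n_j/n}\big)=\tfrac12+\Psi(u\sqrt{n_j}),\qquad q_n=\tfrac12+\Psi(u\sqrt n).$$
Since $\Psi$ is odd, the bound in (3.3) holds for all real $u$. Integrating over $\nu$ shows that (3.4) has absolute bias at most $e(n)$. Its variance is at most $\|\boldsymbol\lambda\|_2^2/(4R)$. ∎

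## Appendix B: Proof of Theorem 2

Both $e(n)$ and $\mathcal B(n)$ are unchanged when all sample sizes are multiplied by a constant, so we take $n=1$. If some $n_j=1$, both vanish. Otherwise, put
$$b(p)=\prod_{j=1}^k\frac{p-n_j}{p+n_j},\qquad\mathcal B=|b(1)|=\frac1{|b(-1)|}.$$
Note that $|b(iy)|=1$ for real $y$. In this appendix, a hat denotes the Laplace transform.

**Upper bound.** Define $\boldsymbol\lambda$ by the partial fraction expansion
$$\frac{b(p)}{b(-1)(p+1)}=\frac1{p+1}-\sum_j\frac{\lambda_j\sqrt{n_j}}{p+n_j}.$$
This function is $\hat h(p)$ for $h(t)=e^{-t}-\sum_j\lambda_j\sqrt{n_j}\,e^{-n_jt}$, and $|\hat h(iy)|=\mathcal B(1+y^2)^{-1/2}$. Differentiation in $u$ verifies that
$$\Psi(u)-\sum_j\lambda_j\Psi(u\sqrt{n_j})=\frac1{2\sqrt\pi}\int_0^{u^2/2}h(t)\,t^{-1/2}\,dt,\qquad u\ge0.$$

For $0<t_0<t_1$, we have $|\int_{t_0}^{t_1}e^{iyt}t^{-1/2}dt|\le4|y|^{-1/2}$. Indeed, the part with $t\le1/|y|$ is at most $2|y|^{-1/2}$ in absolute value, and integration by parts gives the same bound for the rest. Parseval's identity now yields
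$$\Big|\int_{t_0}^{t_1}h(t)t^{-1/2}dt\Big|\le\frac{4\mathcal B}{2\pi}\int_{-\infty}^\infty\frac{dy}{|y|^{1/2}(1+y^2)^{1/2}}\le\frac{16\mathcal B}\pi.$$
Letting $t_0\to0$ gives $e(1)\le8\pi^{-3/2}\mathcal B\le3\mathcal B/2$.

**Lower bound.** Let $g$ have Laplace transform $\hat g(p)=b(p)\,p/(p+1)^3$. Then $g$ and its derivatives decay exponentially, and $g(0)=0$ because $\hat g(p)=O(p^{-2})$. Put $M(u)=u\,g(u^2/2)$. For $m>0$, integration by parts gives
$$\int_0^\infty\Psi(u\sqrt m)M'(u)\,du=-\sqrt{\frac m{2\pi}}\ \hat g(m).$$
The right side vanishes at each $n_j$, and its modulus at $m=1$ is $\mathcal B/(8\sqrt{2\pi})$. Integrating the optimal error function in (3.3) against $M'$ therefore gives
$$e(1)\int_0^\infty|M'(u)|\,du\ge\frac{\mathcal B}{8\sqrt{2\pi}}.\tag{B.1}$$

It remains to bound the integral. Substitute $t=u^2/2$ and use $|g(t)|\le\int_t^\infty|g'|$ to obtain
$$\int_0^\infty|M'|\,du\le\int_0^\infty\frac{|g(t)|+2t|g'(t)|}{\sqrt{2t}}\,dt\le2\sqrt2\int_0^\infty\sqrt t\,|g'(t)|\,dt.$$
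Applying the Cauchy–Schwarz inequality on $(0,k)$ and on $(k,\infty)$ gives
$$\int_0^\infty|M'|\,du\le2k\|g'\|_2+2k^{-1}\|t^2g'\|_2.\tag{B.2}$$

The Laplace transform of $g'$ is $br$, where $r(p)=p^2/(p+1)^3$. The transform of $t^2g'$ is $(br)''$. Put $p=iy$ and $Y=(1+y^2)^{1/2}$. From $b'/b=\sum_j2n_j/(p^2-n_j^2)$ we find
$$|b'|\le\frac k{|y|},\qquad|b''|\le\frac{k^2+2k}{y^2}.$$
Since $r'=(2p-p^2)/(p+1)^4$ and $r''=(2p^2-8p+2)/(p+1)^5$, we also have
$$|r|=\frac{y^2}{Y^3},\qquad|r'|\le\frac{2|y|}{Y^3},\qquad|r''|\le\frac4{Y^3}.$$
Thus $|(br)''|\le(k^2+6k+4)Y^{-3}\le11k^2Y^{-3}$.

The functions $y^4Y^{-6}$ and $Y^{-6}$ both integrate to $3\pi/8$ over the real line. Plancherel's theorem gives $\|g'\|_2=\sqrt3/4$ and $\|t^2g'\|_2\le11k^2\sqrt3/4$. By (B.2), $\int|M'|\le6\sqrt3\,k$. Since $48\sqrt{6\pi}<210$, the result follows from (B.1). ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Fix distinct sizes in $\mathcal S$ that nearly attain $\mathcal B_k(\mathcal S)$. The optimal weights satisfy $|\sum_j\lambda_j\Psi(u\sqrt{n_j})|\le1$ for all $u$, so they are bounded uniformly in $n$. Apply Theorems 1(b) and 2, and let $R\to\infty$.

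**Lower bound.** Put $\varepsilon_0=\mathcal B_k(\mathcal S)/\{210(k+1)\}$, which we may assume is positive. Fix a sequential procedure with $R$ repetitions. We may assume that its estimates lie in $[0,1]$.

*Step 1: choosing $k+1$ targets.* Let $x_0,\dots,x_k\in\mathcal S$ maximize $\prod_{i<j}|x_i-x_j|/(x_i+x_j)$. These points are distinct. Maximality in each coordinate gives
$$\prod_{j\ne i}\frac{|x_i-x_j|}{x_i+x_j}=\max_{x\in\mathcal S}\prod_{j\ne i}\frac{|x-x_j|}{x+x_j}\ge\mathcal B_k(\mathcal S).$$
By Theorem 2, the constant (3.3) for target $x_i$ and sizes $\{x_j\}_{j\ne i}$ exceeds $\varepsilon_0$. By Step 1 of the proof of Lemma 2, this remains true with $u$ restricted to some interval $[0,U]$.

The Hahn–Banach theorem in $C[0,U]$ now gives signed measures $\mu_i$ of total variation 1 such that
$$\int\Psi(u\sqrt{x_j})\,d\mu_i(u)=\varepsilon_i'\,\mathbb 1\{i=j\},\qquad\varepsilon_i'\ge\varepsilon_0.\tag{C.1}$$
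Remove any atom at zero, take the odd extension to $[-U,U]$, and rescale to total variation 1. This preserves (C.1), possibly with a larger $\varepsilon_i'$. Each $\mu_i$ now has total mass zero, and $|\mu_i|$ is a symmetric probability measure with no atom at zero.

For a unit vector $\boldsymbol\xi\in\mathbb R^{k+1}$, define the probability measures
$$\varpi_{\boldsymbol\xi}=\frac1{k+1}\sum_{i=0}^k\big(|\mu_i|+\xi_i\mu_i\big),\qquad\varpi=\frac1{k+1}\sum_{i=0}^k|\mu_i|.$$
Then $\varpi_{\boldsymbol\xi}\le2\varpi$. Put $p_{\boldsymbol\xi}(m)=\int\Phi(u\sqrt m)\,d\varpi_{\boldsymbol\xi}(u)$. For each $m$, the quantity $p_{\boldsymbol\xi}(m)-1/2$ is linear in $\boldsymbol\xi$. By (C.1), it equals $\varepsilon_i'\xi_i/(k+1)$ at $m=x_i$.

*Step 2: the families.* Put $w_i=z/\sqrt{x_i}$. Independently draw $I$ uniformly from $\{0,\dots,k\}$, $u$ from $\varpi_{\boldsymbol\xi}$, and $\log s$ uniformly from $[-2L,-L]$. Let $\nu_{\boldsymbol\xi,L}$ be the law of $(d,v)=(w_I+su,\ s^2)$. For large $L$, it is supported in $\mathbb H$.

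Consider the power at $x_i$. Given $I=i$, it equals $p_{\boldsymbol\xi}(x_i)$. Given $I=l\ne i$, it tends to $\mathbb 1\{w_l>w_i\}$ as $L\to\infty$. Hence, uniformly in $\boldsymbol\xi$,
$$P_{\nu_{\boldsymbol\xi,L}}(x_i)=C_i+\frac{\varepsilon_i'\,\xi_i}{(k+1)^2}+o(1),\tag{C.2}$$
where $C_i$ depends on neither $\boldsymbol\xi$ nor $L$.

*Step 3: each sample size reveals only one linear measurement.* A draw at size $m$ satisfies $Z_m/\sqrt m=w_I+sJ$, where $J=u+G/\sqrt m$. Consider a modified simulator that replaces this value by $w_I+s\operatorname{sign}(J)$.

Given $(I,J)$, the variables $\log s+\log|J|$ and $\log s$ are uniform on two intervals of length $L$, shifted by $\log|J|$. The total variation distance between an original draw and a modified draw is therefore at most
$$\tau_L=2\sup_{0\le t\le1}\mathbb E_{u\sim\varpi}\min\big\{1,\ L^{-1}\big|\log|u+tG|\big|\big\},$$
for all $m\ge1$ and all $\boldsymbol\xi$. The expectation is continuous in $t$. It decreases to zero as $L\to\infty$, because $u+tG\ne0$ almost surely. Dini's theorem gives $\tau_L\to0$.

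Couple the draws one at a time. The procedure then gives the same output under the two simulators, except with probability at most $kR\tau_L$. Its mean squared errors thus change by $o(1)$. The law of a modified draw at size $m$ depends on $\boldsymbol\xi$ only through $p_{\boldsymbol\xi}(m)$. The modified run can therefore be reproduced from $k$ sequentially chosen linear measurements of $\boldsymbol\xi$ and independent randomness.

*Step 4: one direction remains unknown.* Let $\boldsymbol\xi$ be uniform on the unit sphere, and condition on the independent randomness. We may assume that the measurement directions are orthonormal. To arrange this, apply the Gram–Schmidt process and replace any redundant direction by a new one, which only adds information.

By induction, given the first $j$ measurements, the projection of $\boldsymbol\xi$ onto the remaining $k+1-j$ dimensions is uniform on a sphere centred at zero. Its expected squared length is $(k+1-j)/(k+1)$. Taking $j=k$ shows that every estimator based on the measurements satisfies
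$$\frac1{k+1}\sum_{i=0}^k\mathbb E(\hat\xi_i-\xi_i)^2\ge\frac1{(k+1)^2}.$$
Apply this with $\hat\xi_i=(k+1)^2\{\hat P(x_i)-C_i\}/\varepsilon_i'$. By (C.2) and Step 3, the largest mean squared error of the original procedure is at least $\varepsilon_0^2/(k+1)^6-o(1)$. Letting $L\to\infty$ proves the lower bound.

For an interval, (4.2) now gives
$$\frac{\kappa^{-k}}{210(k+1)^4}\le\mathcal E_k(\mathcal S)\le3\kappa^{-k}.$$
Taking logarithms proves the last statement. ∎

## Appendix D: Proof of Theorem 4

Put $c=1/n$, $c_j=1/n_j$, $w=z/\sqrt n$ and $\Gamma=\prod_j(c-c_j)$. For $\eta>0$, write $v=1+\eta y$ with $|y|\le1$. For $|s|\le c/2$, define
$$H_m(d,s)=\partial_s^m\,\Phi\Big(\frac{d-w}{\sqrt{c+s}}\Big)=2^{-m}\partial_d^{2m}\,\Phi\Big(\frac{d-w}{\sqrt{c+s}}\Big).$$
Each $H_m$ is bounded, and $\max_d|H_k(d,0)|=(2c)^{-k}M_k$. We take $\eta$ small enough that $c\eta$ and all $c_j\eta$ are at most $c/2$. Then $q_n=H_0(d,c\eta y)$. The claimed limit is
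$$C=2^{1-k}\,\frac{|\Gamma|}{k!}\,\max_d|H_k(d,0)|.$$

**Upper bound.** Let $\mu$ be the difference of two indistinguishable families supported on $\{|v-1|\le\eta\}$. Equality of characteristic functions gives
$$\int e^{itd-c_jvt^2/2}\,d\mu=0\qquad\text{for all real }t\text{ and all }j.$$
If $\eta=0$, this forces $\mu=0$, so $e_0(n)=0$.

For $\eta>0$, multiply by $e^{(c_j-c)t^2/2}$. This shows that the signed mixture of the laws $\mathcal N(d,\,c+c_j\eta y)$ under $\mu$ is zero. Its tail function and all derivatives of that function vanish at $w$, so
$$\int H_m(d,c_j\eta y)\,d\mu=0\qquad\text{for all }m\ge0\text{ and all }j.\tag{D.1}$$

Put $a_{m,i}=\int H_m(d,0)\,y^i\,d\mu$. All remainders below are uniform in $\mu$, whose total variation is at most 2. Taylor expansion of (D.1) gives
$$\sum_{i=0}^{k-1}\frac{(c_j\eta)^i}{i!}\,a_{m+i,i}=O(\eta^k),\qquad j=1,\dots,k.$$
The Vandermonde matrix $(c_j^i)$ is invertible, so $a_{m+i,i}=O(\eta^{k-i})$. In particular,
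$$a_{k,i}=O(\eta)\qquad\text{for }0\le i<k.\tag{D.2}$$

Let $l_j$ be the Lagrange weights for interpolation at $c$ from $c_1,\dots,c_k$. Then $c^i-\sum_jl_jc_j^i$ equals zero for $i<k$ and equals $\Gamma$ for $i=k$. By (D.1) and a second Taylor expansion,
$$\int q_n\,d\mu=\int\Big\{H_0(d,c\eta y)-\sum_jl_jH_0(d,c_j\eta y)\Big\}d\mu=\frac{\Gamma\eta^k}{k!}\,a_{k,k}+O(\eta^{k+1}).$$
By (D.2), replacing $y^k$ in $a_{k,k}$ by the monic Chebyshev polynomial of degree $k$ changes it by $O(\eta)$. That polynomial is bounded by $2^{1-k}$ on $[-1,1]$. Hence $|\int q_n\,d\mu|\le2C\eta^k+O(\eta^{k+1})$, and so $e_\eta(n)\le C\eta^k+O(\eta^{k+1})$.

**Lower bound.** The function $|H_k(\cdot,0)|$ is symmetric about $w$, so it attains its maximum at some $d_0\ge w>0$. Put
$$\mathcal K_\eta=[d_0/2,\,2d_0]\times[1-\eta,\,1+\eta].$$
Lemma 1 gives $e_\eta(n)\ge\delta(\mathcal K_\eta)$. Take a sequence $\eta\downarrow0$ along which $\eta^{-k}\delta(\mathcal K_\eta)$ converges to its lower limit $C'$. This limit is finite by the upper bound.

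Choose $f_\eta\in\mathcal V$ with $|q_n-f_\eta|\le\delta(\mathcal K_\eta)+\eta^{k+1}$ on $\mathcal K_\eta$, and put
$$E_\eta(d,y)=\eta^{-k}(q_n-f_\eta)(d,1+\eta y).$$
By (3.1) and (3.2),
$$\prod_{j=1}^k\Big(\partial_y-\frac{\eta c_j}2\partial_d^2\Big)E_\eta=\Gamma\,H_k(d,c\eta y).$$
A weak-star limit point $E$ of the bounded functions $E_\eta$ therefore satisfies $|E|\le C'$ almost everywhere. It also satisfies $\partial_y^kE=\Gamma H_k(d,0)$ in the sense of distributions.

Let $\zeta$ be a smooth probability density with compact support in $(d_0/2,2d_0)$. The function $y\mapsto\int E(x,y)\zeta(x)\,dx$ agrees almost everywhere on $[-1,1]$ with a polynomial of degree at most $k$. This polynomial is bounded by $C'$, and its coefficient of $y^k$ is $(\Gamma/k!)\int H_k(x,0)\zeta(x)\,dx$. Chebyshev's extremal theorem gives
$$C'\ge2^{1-k}\frac{|\Gamma|}{k!}\Big|\int H_k(x,0)\zeta(x)\,dx\Big|.$$
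Letting $\zeta$ concentrate at $d_0$ yields $C'\ge C$. ∎

## References

Beckermann, B. and A. Townsend (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications* 38, 1227–1248. Numbering follows arXiv:1609.09494.

Bissiri, P. G., C. C. Holmes, and S. G. Walker (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society, Series B* 78, 1103–1130.

Gentile, S., D. E. Schwartz, R. Saha, and L. Trippa (2026). Q-approximation of operating characteristics of clinical trial designs. arXiv:2603.20022.

Golchi, S. (2022). Estimating design operating characteristics in Bayesian adaptive clinical trials. *Canadian Journal of Statistics* 50. arXiv:2105.03022.

Gubbiotti, S. and F. De Santis (2011). A Bayesian method for the choice of the sample size in equivalence trials. *Australian & New Zealand Journal of Statistics* 53, 443–460.

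Hagar, L. and J. M. McGree (2026). Computationally efficient experimental design with generalized posteriors. arXiv:2605.00379.

Hagar, L. and N. T. Stevens (2025). An economical approach to design posterior analyses. *Journal of the American Statistical Association*.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I* (2nd ed.). Springer.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer.

Micchelli, C. A. and T. J. Rivlin (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1–54. Plenum.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research* 22(168), 1–53.

Newman, D. J. (1974). A general Müntz–Jackson theorem. *American Journal of Mathematics* 96, 340–345.

Nguyen, N. N. and X. Nguyen (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

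Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Ritov, Y. (2024). A mixture of a normal distribution with random mean and variance: Examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

Smith, K. T., D. C. Solmon, and S. L. Wagner (1977). Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bulletin of the American Mathematical Society* 83, 1227–1270.

Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics* 31, 55–73.

Wachspress, E. (2013). *The ADI Model Problem*. Springer.

Wang, F. and A. E. Gelfand (2002). A simulation-based approach to Bayesian sample size determination for performance under a given model and for separating models. *Statistical Science* 17, 193–208.
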